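# The Price of Decentralization in Channel Switching for Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many channel switches $M$ secondary users need in order to learn the best $M$ of $N>M$ channels. Users that detect collisions are known to match the asymptotic regret of a central controller. We show that they cannot match its number of switches. We assume fixed $N$ and $M$, a known horizon $n$, i.i.d. channels with availabilities bounded away from zero, and synchronized users that start on distinct channels. Worst-case regret $\sqrt n\ln^4 n$ then takes $(N-M+o(1))\log_2\ln n$ expected switches with a controller, and $(N-1+o(1))\log_2\ln n$ without one. The distributed lower bound holds even if users on the same channel exchange everything they know. The matching policy uses only each user's own rewards, and sends its messages in the timing of switches. For $N=M+1$ we determine the optimal regret exponent under every fixed switching budget. With $M$ switches, a controller attains exponent $1/(2-2^{1-M})$, while every distributed policy has linear regret.**

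## I. Introduction

In opportunistic spectrum access, secondary users (SUs) transmit on licensed channels while the primary users are absent. The SUs must learn which channels are most often free, and they must avoid one another, usually without a control channel. Retuning a radio costs time and signalling. Chen, Iellamo and Coupechoux [1] therefore added a switching cost to this problem, and proposed a block-based distributed policy with logarithmic regret. Their work leaves open how many switches are necessary, and whether the absence of a controller adds to that number. We answer both questions for worst-case regret.

With a controller, the problem is a multi-armed bandit with multiple plays [2]. Early distributed policies had larger regret [3]–[5], and the gap was thought to be unavoidable. Boursier and Perchet [6] showed otherwise by using collisions as messages, and Wang *et al.* [7] attained the centralized asymptotic constant; see the survey [8]. When collisions cannot be detected, near-optimal worst-case regret is still possible [9], although Liu and Sellke [10] proved a separation in gap-dependent regret.

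Switching is well understood for a single user. Agrawal, Hegde and Teneketzis [11] introduced the block scheme on which [1] is built. Cesa-Bianchi, Dekel and Shamir [12] obtained near-optimal worst-case regret with $O(N\log\log n)$ switches. The closest work to ours is that of Simchi-Levi and Xu [13]. They showed that one user with $B$ switches has optimal regret exponent $\beta_{\lfloor (B-1)/(N-1)\rfloor}$, where
$$\beta_q=\frac1{2-2^{-q}}.$$
Each step from $\beta_q$ to $\beta_{q+1}$ thus costs one tour of the channels.

Several users raise two new difficulties. First, a lower bound cannot simply count messages, because the time of a switch carries information, and so does the absence of a switch. Second, a matching policy has almost no switches to spare for communication. Its exploratory moves must also deliver its statistics.

We show that one step of the exponent costs
$$d=N-M\ \text{ switches with a controller},\qquad d=N-1\ \text{ switches without one}.$$
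A controller only has to visit the vacant channels. Distributed SUs have to *connect* all the channels by their moves. For fixed $N>M$, a known horizon, and the model of Section II, we prove the following.

- For every regret target $R\ge\sqrt n\ln^4n$, the optimal expected number of switches is $d\,(Q(R)+O(1))$, with the same explicit $Q$ in both cases (Theorem 5). The limiting ratio $(N-1)/(N-M)$ can be as large as $M$.
- The least budget that achieves exponent $\beta_q$ is $q(N-M)+1$ with a controller. Without one, it lies between $q(N-1)+1$ and $q(N-1)+16M$. It equals $q(N-1)+1$ when $N=M+1$ (Theorem 4).

To our knowledge, this is the first lower bound on switching that separates distributed from centralized access, and it survives unlimited communication among colliding users.

Several ingredients are borrowed. The frame lengths come from batched bandits [12], [14], and counting tours in successive time windows comes from [13]. The central step of our lower bound adapts the rectangle argument for the equality function [15]. The policies use a leader as in [7], collision detection through runs of zero rewards as in [16], and accept/reject decisions as in [17]. They also use timing as a channel [18], including the device of letting the smallest value move first [19].

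Section II gives the model. Section III proves the lower bound. Section IV describes and analyzes the policies. Section V derives the optimal tradeoff, and Section VI concludes.

## II. System Model and Problem Formulation

There are $N$ channels and $M$ SUs, with $1\le M<N$. Let $X_i(k)=1$ if channel $i$ is free in slot $k$, and $X_i(k)=0$ otherwise. These variables are independent, with unknown means $\mu_i\in[\delta,1]$, where $0<\delta\le1/2$. The *spread* of a set of channels is the difference between its largest and smallest mean.

The SUs know $N$, $M$, $\delta$ and the horizon $n$, and they share the clock and the channel labels. SU $j$ uses channel $\phi_j(k)$ in slot $k$, with $\phi_j(1)=j$. An SU that is alone on channel $i$ earns $X_i(k)$, and colliding SUs earn nothing.

Let $U^*$ be the sum of the $M$ largest means. The regret and the number of switches are
$$R(\mu)=nU^*-\mathbb E_\mu[\text{total reward}],\qquad S=\sum_{j=1}^M\sum_{k=2}^n 1_{\{\phi_j(k)\ne\phi_j(k-1)\}}.$$
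The objective of [1], with switching cost $c$, is $R(\mu)+c\,\mathbb E_\mu S$. The *worst-case regret* is $\sup_\mu R(\mu)$. A policy has *budget* $B$ if $\mathbb P_\mu(S>B)\le1/n$ for every $\mu$.

A *centralized* policy observes the states of all occupied channels and moves all SUs. In a *distributed* policy, each SU acts on its own history. We consider two extremes of feedback.

- **Weak feedback.** An SU always transmits, and observes only its own reward.
- **Strong feedback.** The SUs share a random seed $\omega$. In each slot an SU observes the state of its channel, and the identities and entire histories of the other SUs on that channel. It may also stay silent. A channel still yields at most $X_i(k)$ in total.

Our distributed lower bounds allow strong feedback, and our distributed policies use weak feedback. The results therefore hold in every model between the two, including the sensing model of [1]. We write $d=N-M$ for centralized policies and $d=N-1$ for distributed ones. Implied constants depend only on $N$ and $\delta$ unless stated otherwise, and $n$ is sufficiently large.

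Let $\Phi(k)$ be the set of occupied channels, and put $\ell(k)=U^*-\sum_{i\in\Phi(k)}\mu_i\ge0$. Since $\Phi(k)$ is chosen before the states of slot $k$ are drawn, $R(\mu)\ge\mathbb E_\mu\sum_k\ell(k)$. Hence
$$\sum_k\ell(k)\ge x\ \text{ on an event }E\quad\Longrightarrow\quad\mathbb P_\mu(E)\le R(\mu)/x.\tag{1}$$
Note that $\ell(k)\ge\gamma$ whenever some vacant channel has a mean at least $\gamma$ above that of some occupied channel.

## III. Lower Bound on Channel Switching

### A. Switches within One Window

The *switch graph* of a window $[s,t]$ has the channels as vertices, and one edge for each switch made in slots $s+1,\dots,t$. We call the window *covered* in the following cases:

- for a centralized policy, if every channel is occupied in some slot of the window;
- for a distributed policy, if the switch graph is connected.

In both cases a covered window contains at least $d$ switches.

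If the switch graph is disconnected, the SUs on its two sides do not interact during the window. Each side can measure its own level, but it cannot tell whether the other side is at the same level. The next lemma makes this precise.

**Lemma 1.** *Consider a policy with worst-case regret at most $R$. Let $J\ge8$ be an integer, let $1\le s<t\le n$, and suppose that*
$$\gamma=\frac1{4J^2\sqrt{Ns}},\qquad t-s\ge JR/\gamma .$$
*Let $\mu$ have spread at most $\gamma$. Put $\mu^z=\mu+2\gamma z\mathbf 1$, and assume that $\mu^0,\dots,\mu^J\in[1/2,3/4]^N$. Then*
$$\frac1J\sum_{z=0}^{J-1}\mathbb P_{\mu^z}\big([s,t]\text{ is not covered}\big)\le\frac{3\cdot2^N}{\sqrt J}.$$

*Proof:* Let $H$ consist of $\omega$ and all $X_i(k)$ with $k\le s$. It determines the run through slot $s$. Take two vectors $\nu,\nu'\in[1/2,3/4]^N$ whose coordinates differ by at most $2\gamma J$. The relative entropy between the two laws of $H$ is at most $Ns\cdot\frac{16}3(2\gamma J)^2=4/(3J^2)$. By Pinsker's inequality,
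$$|\mathbb E_\nu g(H)-\mathbb E_{\nu'}g(H)|\le1/J\quad\text{for every }0\le g\le1.\tag{2}$$

*Centralized policies.* Let $E_i$ be the event that channel $i$ is vacant throughout the window. Obtain $\nu$ from $\mu^z$ by adding $2\gamma$ to coordinate $i$. Under $\nu$, each slot of the window has $\ell(k)\ge\gamma$ on $E_i$, so (1) gives $\mathbb P_\nu(E_i)\le1/J$. The conditional probability of $E_i$ given $H$ does not depend on the mean of channel $i$. By (2), $\mathbb P_{\mu^z}(E_i)\le2/J$. Summing over $i$ proves the claim.

*Distributed policies.* For a nonempty proper subset $A$ of the channels, let $E_A$ be the event that both of the following hold:

1. in slot $s$, the set $A$ holds at least one SU, and $A^c$ holds fewer than $|A^c|$ SUs;
2. no SU switches between $A$ and $A^c$ in slots $s+1,\dots,t$.

If the window is not covered, some $E_A$ occurs. Indeed, take a cut with no crossing edge. Since $M<N$, one side has fewer SUs than channels; call it $A^c$. If $A$ holds an SU, we are done. Otherwise, exchange the two sides.

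Fix $A$, and let $g(H)$ be the indicator of condition 1. Given $H$, simulate the SUs located in $A$ from slot $s+1$ on, as if the other SUs did not exist, until one of them chooses a channel outside $A$. This simulation uses only the states of channels in $A$. Let $p_z(H)$ be the probability that no SU leaves by slot $t$ when these channels have the means of $\mu^z$. Define $p'_z(H)$ in the same way for $A^c$.

By induction on the slot, the real run agrees with the two simulations until the first crossing. Condition 2 therefore holds exactly when no SU leaves in either simulation. The simulations are independent given $H$. Thus, if $\nu$ agrees with $\mu^z$ on $A$ and with $\mu^{z'}$ on $A^c$,
$$\mathbb P_\nu(E_A)=\mathbb E_\nu[g\,p_z\,p'_{z'}].\tag{3}$$

Suppose that $z<z'$. Under $\nu$, every mean in $A^c$ exceeds every mean in $A$ by at least $\gamma$. On $E_A$, each slot of the window has an occupied channel in $A$ and a vacant channel in $A^c$. Hence $\mathbb P_\nu(E_A)\le1/J$ by (1).

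Put $F_z=g\,p_zp'_z\in[0,1]$. Since $F_zF_{z'}\le g\,p_zp'_{z'}$, equations (2) and (3) give
$$\mathbb E_\mu[F_zF_{z'}]\le2/J\qquad(z\ne z').$$
The average $\bar F$ of $F_0,\dots,F_{J-1}$ therefore satisfies $\mathbb E_\mu\bar F^2\le3/J$. Using (3) with $z=z'$, then (2) and the Cauchy–Schwarz inequality, we obtain
$$\frac1J\sum_{z=0}^{J-1}\mathbb P_{\mu^z}(E_A)\le\mathbb E_\mu\bar F+\frac1J\le\sqrt{\frac3J}+\frac1J\le\frac3{\sqrt J}.$$
Summing over $A$ completes the proof. ∎

### B. Switches over the Horizon

**Theorem 1.** *There is a constant $K=K(N)$ with the following property. Let $q\ge1$, and consider a policy with worst-case regret at most $R$, where*
$$\sqrt n\le R\le n^{\beta_{q-1}}/(Kq^6).$$
*Then (i) $\mathbb E_\mu S\ge(q-1)d$ for some $\mu$, and (ii) $\mathbb P_\mu(S\ge qd+1)\ge2^{-N-2}$ for some $\mu$.*

*Proof:* Take $J=q^22^{4N+8}$. The bound $\eta$ of Lemma 1 then satisfies $q\eta=3\cdot2^{-N-4}$. Set $s_0=1$ and, for $f=1,\dots,q$,
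$$\gamma_f=\frac1{4J^2\sqrt{2Ns_{f-1}}},\qquad s_f=2s_{f-1}+\lceil JR/\gamma_f\rceil .$$
Window $f$ is $[2s_{f-1},s_f]$.

Let $\Lambda=9J^3\sqrt N\,R$, and choose $K$ so that $Kq^6R=2\Lambda$. As long as $s_{f-1}\le n\le R^2$, we have $s_f\le\Lambda\sqrt{s_{f-1}}$. By induction, $s_f\le\Lambda^{2-2^{1-f}}\le n/2$ for all $f\le q$.

Draw independent $Z_1,\dots,Z_q$ uniformly from $\{0,\dots,J-1\}$, and put $\theta=\frac12+\sum_f2\gamma_fZ_f$. For $u\in[0,\gamma_q]^N$, let $\mathbb P^u$ be the law of the run when $\mu=\theta\mathbf 1+u$.

Since $s_f\ge2s_{f-1}$, we have $\sum_f2\gamma_fJ\le1/J$. All the vectors needed in Lemma 1 thus lie in $[1/2,3/4]^N$. Their spread is at most $\gamma_q\le\gamma_f$. Conditioning on all the variables except $Z_f$ and applying the lemma gives
$$\mathbb P^u(\text{window }f\text{ is not covered})\le\eta.\tag{4}$$
The expected number of switches under $\mathbb P^0$ is therefore at least $qd(1-\eta)\ge(q-1)d$. This proves (i).

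For (ii), we force the SUs to return to the channels they held before the last window. For a set $I$ of $M$ channels, let $G_I$ be the event that $\Phi(k)=I$ for some $k\in[s_{q-1},2s_{q-1}]$.

If $q=1$, some $G_I$ occurs by the initial condition. If $q\ge2$, then $s_{q-1}\ge4R$, and a slot with fewer than $M$ occupied channels has $\ell(k)\ge1/2$. By (1), some $G_I$ then occurs with probability at least $1/2$. In both cases we can fix $I$ with $\mathbb P^0(G_I)\ge2^{-N-1}$.

Take $u=\gamma_q\mathbf 1_I$. Inequality (2), applied with $s=2s_{q-1}$, gives $\mathbb P^u(G_I)\ge2^{-N-1}-1/J$. Under $\mathbb P^u$, every slot with $\Phi(k)\ne I$ has $\ell(k)\ge\gamma_q$. By (1), except with probability $R/(\gamma_qs_q)\le1/J$, there is a slot $k'\in(s_q,2s_q]$ with $\Phi(k')=I$. Together with (4), this shows that with probability at least
$$2^{-N-1}-2/J-q\eta\ge2^{-N-2},$$
all windows are covered and both slots $k$ and $k'$ exist.

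On this event, the first $q-1$ windows contain at least $(q-1)d$ switches, all made by slot $k$. In slots $k+1,\dots,k'$, each channel has as many arrivals as departures.

- For a distributed policy, every channel meets an edge of the last switch graph, and so has an arrival. This gives $N$ further switches.
- For a centralized policy, each of the $N-M$ channels outside $I$ has an arrival, and some SU must re-enter $I$. This gives $N-M+1$ further switches.

In both cases $S\ge qd+1$. Averaging over $\theta$ gives a fixed $\mu$ as required. ∎

## IV. Relay-based Channel Access Policy

To match Theorem 1, the SUs must compare all $N$ channels using only $N-1$ switches per frame. Our policy passes the role of leader along a path of channels. The leader moves onto the channel of another SU, and the time of its arrival encodes a message. The displaced SU becomes the leader and continues along the path.

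One switch cannot carry $N$ accurate estimates. The leader therefore sends only one, together with the small differences between neighbouring estimates. A large difference requires extra switches, but it also allows a channel to be settled permanently.

### A. Description of the Policy

Fix $q\ge1$. There are $q$ frames, after which nobody moves; execution stops at slot $n$ in any case. Put
$$\rho=n^{\beta_q},\quad t_f=\lceil\rho^{2-2^{1-f}}\rceil,\quad\alpha(t)=\sqrt{3\ln n/t},\quad\varepsilon_f=2\alpha(t_f),\quad\varepsilon_0=1 .$$
Since $\rho^{2-2^{-q}}=n$, we have $t_f\le n$ and
$$t_f\varepsilon_{f-1}=O(\rho\sqrt{\log n}),\qquad n\varepsilon_q=O(\rho\sqrt{\log n}).\tag{5}$$

Time is cut into *blocks* of $D=\lceil5\delta^{-1}\ln n\rceil$ slots, and SUs switch only between blocks. A block is *blank* for an SU if the SU earns nothing in it.

To *read* a channel in frame $f$, an SU stays there alone for $\lceil t_f/D\rceil$ blocks. It averages its first $t_f$ rewards and rounds the result to the nearest multiple of $\varepsilon_f$. A reading takes at most $\sqrt n+2$ values.

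Each channel is *active*, *accepted* or *rejected*. Accepted channels stay occupied, and rejected channels stay vacant. At the start of a frame, let $\mathcal A$ be the active set, let $a=|\mathcal A|$, and let $m$ be the number of SUs on it. One of these SUs is the leader. It knows $\mathcal A$ and which active channels are occupied. All other SUs are followers. Initially every channel is active and SU 1 is the leader.

The possible messages are numbered modulo $W$. To *call* channel $x$ with message $w$, the leader first waits for one block. It then enters $x$ at the start of the next block whose index is $w$ modulo $W$. A follower interprets a blank block as a call if it spent the preceding block on the same channel and that block was not blank. It decodes the message from the block index.

There are two kinds of messages. $\mathrm{GO}(y)$ tells the follower to move to $y$ in the next block. $\mathrm{LEAD}$ hands over the leadership.

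---

**Algorithm 1** Relay policy, frame $f$ (nobody moves if $a=m$)

1. **Read.** Every SU reads its own channel. We write $Y_x$ for the first reading of channel $x$ in this frame.
2. **List.** The leader orders $\mathcal A$ as $x_1,\dots,x_a$: its own channel, then the other occupied channels, then the vacant ones. Define $\sigma_h=(Y_{x_{h+1}}-Y_{x_h})/\varepsilon_f$ if this integer lies in $[-20,20]$. Otherwise $\sigma_h$ is a symbol called a *break*.
3. **Relay.** For $h=1,\dots,m-1$, the leader calls $x_{h+1}$ with $\mathrm{LEAD}$. The message contains the list, $m$, the symbols $\sigma_1,\dots,\sigma_{h-1}$, and $Y_{x_h}$. The caller stays on $x_{h+1}$ as a follower. The called SU becomes the leader and computes $\sigma_h$.
4. **Scan.** The leader visits and reads $x_{m+1},\dots,x_a$ in turn, and computes the remaining symbols. If there is no break, it skips steps 5–7.
5. **Estimate.** The breaks cut the list into segments, within which the leader knows all differences of readings.
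   - In a segment containing one of $x_m,\dots,x_a$, it knows every $Y_x$, and sets $\hat\mu_x=Y_x$.
   - For each other segment, it moves to the first channel $p$. If $p$ is occupied, it does so by a call $\mathrm{GO}(y)$, where $y$ is the channel it is leaving. It takes a fresh reading $Y'_p$, and sets $\hat\mu_x=Y'_p+(Y_x-Y_p)$ on the segment.
6. **Decide.** Let $\lambda$ be the $m$-th largest $\hat\mu_x$ on $\mathcal A$. Accept $x$ if $\hat\mu_x>\lambda+6\varepsilon_f$, and reject $x$ if $\hat\mu_x<\lambda-6\varepsilon_f$.
7. **Reseat.** Let $P$ be the $m-1$ channels of $\mathcal A$ held by followers. Form $P'$ from $P$ as follows. First replace each rejected member by a non-rejected channel of $\mathcal A$ outside the set. Then insert each missing accepted channel of $\mathcal A$ in place of a member that is not accepted. Pair $P\setminus P'$ with $P'\setminus P$, and for each pair $(x,y)$ call $x$ with $\mathrm{GO}(y)$. Finally, the leader moves, if necessary, to a non-rejected channel of $\mathcal A\setminus P'$.

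---

Step 7 is feasible because step 6 accepts at most $m-1$ channels and leaves at least $m$ unrejected. The leader ends the frame on a channel that is still active.

A message contains at most one reading, and its other contents take a number of values depending only on $N$. We can thus take $W=O(\sqrt n)$. A frame needs at most $N$ reading periods and $3N$ calls. We give it a fixed public length of $N\lceil t_f/D\rceil+3N(W+1)+1$ blocks, which is $O(t_f+\sqrt n\log n)$ slots. An SU that meets a situation not provided for above stays where it is.

### B. Regret and Switching Analysis

Let $\mathcal G$ be the event that both of the following hold for every channel $i$:

- the average of $X_i$ over every interval of slots, of any length $t$, is within $\alpha(t)$ of $\mu_i$;
- the channel is free at least once in every complete block.

Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)\le3Nn^{-4}\le n^{-2}$. The complement of $\mathcal G$ thus contributes at most $M/n$ to the regret and to $\mathbb E S$.

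We work on $\mathcal G$ for the rest of the analysis. On this event, a reading is within $\varepsilon_f$ of the true mean, and a block is blank for an SU exactly when the SU is in a collision. The *loss* of a slot is $U^*$ minus the sum of the means of the channels holding exactly one SU. The regret is the expected total loss.

**Lemma 2.** *Every call is decoded correctly, and no other block is taken for a call. A frame contains $O(\sqrt n\log n)$ slots with a collision.*

*Proof:* Collisions occur only in the block of a call, or after a $\mathrm{LEAD}$ call while the new leader waits to make its own call. In the second case, the former leader has seen only blank blocks since it arrived, so it ignores them.

It remains to check that a called follower was alone on its channel in the preceding block. For $\mathrm{LEAD}$, it has been alone since step 1. For $\mathrm{GO}$, the scan takes at least one block after the relay, and the leader waits one block after any earlier $\mathrm{GO}$. Finally, there are at most $3N$ calls, each lasting at most $W+1$ blocks. ∎

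**Lemma 3.** *After frame $f$, the accepted channels together with any best choice of active channels for the remaining SUs form an optimal set. Unless all active channels are occupied, their spread is at most $20N\varepsilon_f$. If the frame has $b$ breaks and accepts or rejects $r_f$ channels, then $b\le2r_f$.*

*Proof:* If there is no break, the spread is at most $20(a-1)\varepsilon_f+2\varepsilon_f\le20N\varepsilon_f$, and no status changes.

Otherwise, $|\hat\mu_x-\mu_x|\le3\varepsilon_f$ on $\mathcal A$. So $\lambda$ is within $3\varepsilon_f$ of the $m$-th largest mean on $\mathcal A$. Newly accepted channels have means strictly above that mean, and newly rejected channels have means strictly below it. The first claim follows by induction.

The channels that stay active have means within $9\varepsilon_f$ of $\lambda$, so their spread is at most $18\varepsilon_f$. The two channels at a break have means more than $18\varepsilon_f$ apart, so at least one of them is accepted or rejected. Each channel is adjacent to at most two breaks. ∎

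**Lemma 4.** *The policy makes at most $q(N-1)+16M$ switches.*

*Proof:* Steps 3 and 4 make $a-1$ switches, and $a=N-\sum_{g<f}r_g$ in frame $f$.

Let $e_f$ count the switches of steps 5–7. It is zero if there is no break. Otherwise $r_f\ge1$. Step 5 treats at most $\min(b,m-1)$ segments, at a cost of at most two switches each. Step 7 has at most $\min(r_f,m-1)$ pairs, at two switches each, and one final move. By Lemma 3, $e_f\le\min(7r_f,4M)$. Hence
$$S\le q(N-1)+\sum_{f=1}^q\big(e_f-(q-f)r_f\big)\le q(N-1)+4M\sum_{i=0}^{6}\Big(1-\frac i7\Big)=q(N-1)+16M.\qquad∎$$

These lemmas give the performance of the policy.

**Theorem 2.** *For every $q\ge1$, the relay policy uses weak feedback and has worst-case regret $O(q\,n^{\beta_q}\log n)$. With probability at least $1-n^{-2}$, it makes at most $q(N-1)+16M$ switches.*

*Proof:* Consider a slot of frame $f$ without a collision. The previously accepted channels are occupied, and the other SUs are on distinct channels of $\mathcal A$. By Lemma 3, the loss is at most $20MN\varepsilon_{f-1}$, and trivially it is at most $M$.

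By Lemma 2 and (5), the whole frame loses $O(t_f\varepsilon_{f-1}+\sqrt n\log n)=O(\rho\log n)$. The time after frame $q$ loses $O(n\varepsilon_q)=O(\rho\log n)$. Lemma 4 bounds the switches. ∎

### C. One Spare Channel

When $N=M+1$, only the worst channel matters, and the additive term can be reduced to one.

**Theorem 3.** *If $N=M+1$, then for every $q\ge1$ there is a weak-feedback policy with worst-case regret $O(q\,n^{\beta_q}\log n)$ that makes at most $q(N-1)+1$ switches with probability at least $1-n^{-2}$.*

*Proof:* At the start of frame $f$, all SUs know the vacant channel $v$. The frame has three steps of fixed public length.

*Step 1.* Every SU reads its channel.

*Step 2.* List all pairs (possible reading, channel) in increasing lexicographic order. Give each pair an interval of $M$ blocks. An SU with reading $y$ on channel $i$ starts a relay at the beginning of interval $(y,i)$, unless it has already seen a blank block in this step.

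The relay follows the path consisting of $i$, the other occupied channels in increasing order, and $v$. The starter moves one place along this path. An SU that has not yet moved and sees a blank block learns $(y,i)$ from the current interval. It moves one place at the start of the next block.

The $M$ moves take place within the interval, so only the smallest pair $(y,i)$ starts a relay. Afterwards $i$ is vacant, and every SU knows this. This step lasts $O(\sqrt n\log n)$ slots.

*Step 3.* This step lasts $\lceil t_f/D\rceil+M$ blocks. The SU on $v$ raises an *alarm* if, for some $t\le t_f$, its average over the first $t$ slots is below $y-\varepsilon_f-\alpha(t)$. It acts at the next block boundary, as follows.

- If $f=q$, it moves to $i$.
- If $f<q$, it visits each of the other $M-1$ SUs for one block, and then moves to $i$ for good. An SU that sees a blank block in this step never moves again.

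Without an alarm there are $qM$ switches. An alarm in frame $f<q$ gives $(f+1)M\le qM$ switches, and an alarm in frame $q$ gives $qM+1$.

On $\mathcal G$, every channel other than $v$ has mean at least $y-\varepsilon_f$, and $\mu_i\le y+\varepsilon_f$. An alarm implies $\mu_v<y-\varepsilon_f$. Then $v$ is the worst channel, and the final allocation is optimal.

If there is no alarm after $t$ slots, then $\mu_v\ge y-\varepsilon_f-2\alpha(t)$. The loss per slot from leaving $i$ vacant is then
$$\mu_i-\min_x\mu_x\le2\varepsilon_f+2\alpha(t).\tag{6}$$
Applying (6) to the last $t$ without an alarm shows that step 3 loses $O(\sqrt{n\log n})$. If no alarm is raised, (6) bounds the loss by $3\varepsilon_f$ per slot until the next relay, or until the horizon if $f=q$. By (5), each frame and the final period lose $O(\rho\log n)$. ∎

### D. The Centralized Benchmark

For comparison, we extend the single-user upper bound of [13] to multiple plays.

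**Proposition 1.** *For every $q\ge1$, some centralized policy has worst-case regret $O(q\,n^{\beta_q}\log n)$ and makes at most $q(N-M)+1$ switches.*

*Proof:* Keep a set of live channels, initially all of them. In frame $f$, first read the occupied channels. Then take in turn each live channel that was vacant at the start of the frame. Move to it the SU whose channel has the smallest reading, and read it.

Let $\lambda$ be the $M$-th largest reading of the frame. Discard the channels with readings below $\lambda-2\varepsilon_f$. Among the occupied channels, only the one entered last can have a reading below $\lambda$. If it is discarded, move its SU to a vacant live channel.

Such an extra move saves a switch in the next frame, if there is one. Hence $S\le q(N-M)+1$.

Let $\mu^*$ be the $M$-th largest mean. On $\mathcal G$, induction shows that $|\lambda-\mu^*|\le\varepsilon_f$ and that discarded channels have means below $\mu^*$. The surviving channels have means at least $\mu^*-4\varepsilon_f$. A channel vacated for having the smallest reading has a reading at most $\lambda$, and so a mean at most $\mu^*+2\varepsilon_f$.

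Every vacant live channel at the end of frame $f$ was vacated in this way during that frame. Throughout frame $f+1$, or after the last frame if $f=q$, the loss per slot is therefore at most $6M\varepsilon_f$. Now apply (5). ∎

### E. Discussion

*The lower bound $\delta$.* It is used only to detect collisions. If collisions are observed directly, take $D=1$ and let "blank" mean "in collision". The upper bounds then hold for all $\mu\in[0,1]^N$.

*Identical SUs.* Theorem 1(i) does not use the starting channels. Conversely, identical SUs with private randomness can acquire distinct starting channels as follows.

In stage $j=1,\dots,M-1$, which lasts $\lceil\sqrt n\rceil$ blocks, all unplaced SUs start on channel $j$. Each stays for an independent uniform number of blocks in $\{1,\dots,\lceil\sqrt n\rceil\}$. It keeps the channel if its last block was not blank, and otherwise moves to channel $j+1$.

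On $\mathcal G$, if no two draws in a stage coincide, this places one SU on each of the channels $1,\dots,M$ using $M(M-1)/2$ switches. A coincidence has probability $O(n^{-1/2})$. If each SU caps its own switches at $q(N-1)+17M$, the procedure adds $O(\sqrt n\log n)$ regret and, for $q=O(\log\log n)$, only $O(1)$ expected switches.

*The role of collisions.* Suppose that an SU sees only the state of its own channel and nothing about the other SUs, as in [9], [10]. Then Theorem 1(i) holds with $d=M(N-M)$.

To see this, fix an SU and a set $A$ of $N-M$ channels, and consider the event that the SU stays in $A$ throughout a window. Given $H$, the probability of this event is unchanged if we add $2\gamma$ to the $M$ means outside $A$. After this change, every slot of the window has $\ell(k)\ge\gamma$ on the event. As in the centralized part of Lemma 1, the event has probability at most $2/J$.

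So, except with probability $2M2^N/J\le\eta$, every SU makes at least $N-M$ switches in the window. For $1<M<N-1$ we have $M(N-M)>N-1$, so feedback from collisions is necessary to reach the constant $N-1$.

## V. The Optimal Tradeoff

### A. Fixed Switching Budgets

Let $R^*_n(B)$ be the infimum of the worst-case regret over policies of the given class with budget $B$.

**Theorem 4.** *Fix $N>M$ and $q$, and let the implied constants depend also on $q$.*

*(a) If $q\ge0$ and $B\le(q+1)d$, then $R^*_n(B)=\Omega(n^{\beta_q})$.*

*(b) If $q\ge1$, then $R^*_n(B)=O(n^{\beta_q}\log n)$ in each of the following cases:*

- *centralized policies with $B\ge q(N-M)+1$;*
- *distributed policies with $B\ge q(N-1)+16M$;*
- *distributed policies with $N=M+1$ and $B\ge q(N-1)+1$.*

*Proof:* Let $R$ be the larger of $\sqrt n$ and the worst-case regret of a policy with budget $B\le(q+1)d$. Since $2^{-N-2}>1/n$, Theorem 1(ii) applied with $q+1$ forces $R>n^{\beta_q}/(K(q+1)^6)$. As $\beta_q>1/2$, part (a) follows. Part (b) is Proposition 1 together with Theorems 2 and 3. ∎

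For $N=M+1$ and every fixed $B\ge1$, the optimal exponent is thus $\beta_{B-1}$ with a controller and $\beta_{\lfloor(B-1)/M\rfloor}$ without one.

For example, take nine channels and eight SUs. With 8 switches, a controller has regret $O(n^{128/255}\log n)$, whereas every distributed policy has regret $\Omega(n)$. The least distributed budget that achieves the exponent $128/255$ is 57.

### B. Expected Switches and Switching Cost

Let $S^*_n(R)$ be the infimum of $\sup_\mu\mathbb E_\mu S$ over policies of the given class with worst-case regret at most $R$. Define
$$Q(R)=\log_2\frac{\ln R}{\ln(R/\sqrt n)}.$$

**Theorem 5.** *Fix $N>M$ and $\delta$. For all sufficiently large $n$ and all $R\ge\sqrt n\ln^4n$,*
$$d\,(Q(R)-3)\le S^*_n(R)\le d\,(Q(R)+18).$$
*In particular, $S^*_n(\sqrt n\ln^4n)=(d+o(1))\log_2\ln n$. Moreover, for every switching cost $c\ge\sqrt n\ln^4n$,*
$$cd\,(Q(c)-4)\le\inf_{\rm policies}\ \sup_\mu\,\big(R(\mu)+c\,\mathbb E_\mu S\big)\le cd\,(Q(c)+19).$$

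*Proof:* The function $Q$ is positive and decreasing on $(\sqrt n,\infty)$, and $Q(n^{\beta_q})=q+1$. For $R\ge\sqrt n\ln^4n$, we have $Q(R)=O(\log\log n)$ and
$$Q(R/\ln^2n)\le Q(R)+1,\qquad Q(R\ln^2n)\ge Q(R)-1 .$$

For the upper bound, take $q=\lceil Q(R)\rceil$. Then $n^{\beta_q}\le R/\ln^2n$. The policies of Theorem 2 and Proposition 1 therefore have regret at most $R$. Their expected number of switches is at most $(q+17)d$.

For the lower bound, take $q=\lfloor Q(R)\rfloor-1$; the claim is trivial if $q<1$. Then $n^{\beta_{q-1}}\ge R\ln^2n\ge Kq^6R$. Theorem 1(i) gives at least $(q-1)d\ge(Q(R)-3)d$ expected switches for some $\mu$.

For the total cost, the upper bound follows by taking $R=c$. If a policy has worst-case regret above $c\ln^2n$, its total cost already exceeds $cd\,Q(c)$. Otherwise, it makes at least $d\,(Q(c\ln^2n)-3)\ge d\,(Q(c)-4)$ expected switches for some $\mu$. ∎

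When $c\ge\sqrt n\ln^4n$ and $c=n^{1/2+o(1)}$, we have $Q(c)\to\infty$. The ratio between the distributed and centralized minimax values of the objective of [1] then tends to $(N-1)/(N-M)$.

## VI. Conclusion

For a fixed network and a known horizon, each improvement of the worst-case regret exponent costs $N-M$ switches with a controller and $N-1$ without one. Unlimited communication among colliding SUs does not lower the second number, and the SUs' own rewards suffice to attain it.

Our results are asymptotic, and the constant $K$ in Theorem 1 is exponential in $N$. They do not give a separation in total cost when $c$ is constant. For $1<M<N-1$, the exact budget thresholds remain open within an additive $16M$. It also remains open whether $M(N-M)$ is the right constant for SUs that cannot detect one another.
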